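# When Does a Round Vehicle Have an Explicit Collision Formula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active corner method gives a quantifier-free collision test for a convex polygon translating along a planar trajectory, but it does not apply to discs. We ask whether any method can. The trajectory is the graph of an analytic elementary function $f$ on a compact interval, and tests may use algebraic, exponential, logarithmic and trigonometric functions. If $f$ satisfies a first-order algebraic differential equation, we construct a test for every convex semialgebraic vehicle. If it does not, at most one disc narrower than the interval has a test, and none has if $f$ is written without logarithms or inverse trigonometric functions. We also prove that polygons are the only convex semialgebraic vehicles that have a test along every such trajectory.

## I. Introduction

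A runtime monitor for a vehicle must decide whether an obstacle lies in the region that the vehicle will sweep. Suppose a vehicle $V$ translates along $y=f(x)$ for $x\in I$. An obstacle at $(\xi,\eta)$ is safe when

$$\forall x\in I,\quad (\xi-x,\ \eta-f(x))\notin V. \tag{1}$$

Following Kheterpal, Tang and Jeannin [1], we call (1) the *implicit formulation*, and a quantifier-free equivalent an *explicit formulation*.

Their active corner method handles convex polygons. It evaluates $f$ at the corners and checks finitely many transition points. It needs no algebraic equation for $f$, so it applies where real quantifier elimination does not. However, it excludes circles and ellipses. The circular safety buffer of [2], for example, is replaced in [1] by a hexagon.

In this paper we ask whether corners are needed by this method only, or by every explicit formulation in elementary functions. The answer depends on whether $f$ is *first-order*, meaning that $P(x,f,f')=0$ for some nonzero polynomial $P$.

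Along a first-order trajectory, a round vehicle behaves like a polygon whose corners move with the obstacle, and we give an exact test. Along any other elementary trajectory, discs narrower than $I$ have no explicit formulation, with at most one exceptional radius. The exception cannot occur if $f$ is written without logarithms or inverse trigonometric functions. Thus a small disc has a formula along $\sin x$ and has none along $e^{-x}\sin x$.

Section II works through an example. Section III states the theorems and gives the test. Section IV proves the impossibility results, with two case analyses deferred to the appendices.

## II. Overview

### A. Trajectory

Let a disc of radius $r$ follow $y=e^x$, and consider an obstacle away from the ends of the trajectory. The obstacle is safe when the trajectory passes entirely above or entirely below the circle of radius $r$ around it.

### B. Explicit Formulation

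The trajectory solves $y'=y$. This direction field is tangent to the circle where

$$(y-\eta)^2(1+y^2)=r^2,\qquad x=\xi-y(y-\eta).$$

There are at most four such points. Together with the leftmost and rightmost points, they cut the circle into arcs. On each arc all solutions cross in the same direction, so the trajectory crosses at most once. It therefore suffices to compare $e^x$ with the circle at six or fewer abscissas, each algebraic in $(\xi,\eta,r)$. These points play the role of corners.

Along $y=e^{-x}\sin x$, the slope is not an algebraic function of position, and this construction is unavailable. We show that no other formula replaces it.

## III. Algorithm

### A. Preliminaries

A *vehicle* is a compact convex semialgebraic set $V\subset\mathbb R^2$ with nonempty interior.

A *term* is built from variables and real constants using $\exp,\sin,\cos,\log,\arctan$ and arbitrary semialgebraic functions $\mathbb R^k\to\mathbb R$. We set $\log t=0$ for $t\le0$. Terms thus include arithmetic, case distinctions and real roots of polynomials.

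A set is *explicit* if it is defined by a Boolean combination of inequalities between terms. Equivalently, its indicator function is a term. We say that $V$ *has an explicit formulation along $f$* if the set defined by (1) is explicit.

Throughout, $I$ is a compact interval of positive length $|I|$. The trajectory $f$ is *elementary*: it is analytic near $I$ and is given on $I$ by a term.

**Theorem 1.** If $f$ is first-order, every vehicle $V$ has an explicit formulation along $f$. One formula in $(\xi,\eta,r)$ serves all the scaled vehicles $rV$, $r>0$.

**Theorem 2.** Suppose $f$ is not first-order. Among the discs of radius $r<|I|/2$, at most one has an explicit formulation along $f$. If $f$ is given by a term without $\log$ and $\arctan$, none has.

In particular, a disc of symbolic radius has an explicit formulation if and only if $f$ is first-order. Theorem 2 also holds for the scaled copies of an ellipse that have horizontal width less than $|I|$, because a map $(x,y)\mapsto(x,\lambda y+\mu x)$ turns them into discs.

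**Theorem 3.** (a) Suppose $f$ is not first-order. Suppose some value of $f'$ in the interior of $I$ is the slope of $\partial V$ at a point where $\partial V$ is analytic with nonzero curvature. Then there is $r_0>0$ such that $rV$ has an explicit formulation along $f$ for at most countably many $r\in(0,r_0)$.

(b) A vehicle has an explicit formulation along every elementary trajectory if and only if it is a polygon.

### B. Moving Corners

Write $V=\{(u,v):u_-\le u\le u_+,\ h_-(u)\le v\le h_+(u)\}$. Given an obstacle, put

$$J=I\cap[\xi-u_+,\xi-u_-],\qquad g_\pm(x)=\eta-h_\mp(\xi-x).$$

A collision occurs when $g_-\le f\le g_+$ somewhere on $J$. By continuity, the obstacle is safe exactly when $f>g_+$ on all of $J$ or $f<g_-$ on all of $J$.

If $f$ is algebraic, Theorem 1 follows from the Tarski–Seidenberg theorem. Otherwise take an irreducible real $P(x,y,p)$ with $P(x,f,f')=0$. It involves $p$. Let $Z(x,y)$ be the product of its leading coefficient and its discriminant in $p$. Since $f$ is transcendental, $Z(x,f(x))$ has finitely many zeros in $I$.

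For $g\in\{g_-,g_+\}$, the *test points* in $J$ are:

- the endpoints of $J$ and the zeros of $Z(x,f(x))$;
- the points where $g$ is not analytic;
- the boundary points of the zero sets of $Z(x,g(x))$ and $P(x,g(x),g'(x))$.

**Lemma 1.** If $f-g$ has the same nonzero sign at two consecutive test points, it has no zero between them.

*Proof.* Between the two points, the roots of $P(x,f(x),\cdot)$ are simple. So $f'$ is the $j$-th real root for a fixed $j$.

Suppose $f=g$ somewhere in between. Then $Z(x,g(x))$ is nonzero there, and hence on the whole open interval. The $j$-th real root $q(x)$ of $P(x,g(x),\cdot)$ is therefore continuous, and $(f-g)'=q-g'$ at every zero of $f-g$.

Either $P(x,g,g')$ has no zero, or $g'$ is a root with a fixed index. In both cases $q-g'$ vanishes nowhere or everywhere.

If it vanishes nowhere, $f-g$ crosses zero in the same direction at every zero. It then changes sign exactly once, contrary to the hypothesis. If it vanishes everywhere, $f$ and $g$ solve the same analytic initial value problem. Then $f$ is algebraic, a contradiction. ∎

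### C. Generic Explicit Formulation

By cell decomposition [3], the test points for $g_\pm$ can be listed, with repetitions, by finitely many semialgebraic functions $x_j^\pm(\xi,\eta)$. Lemma 1 gives

$$\textbf{safe}\iff J=\emptyset\ \lor\ \bigwedge_j f(x_j^+)>g_+(x_j^+)\ \lor\ \bigwedge_j f(x_j^-)<g_-(x_j^-). \tag{2}$$

For $rV$, the test points are semialgebraic in $(\xi,\eta,r)$. This proves Theorem 1.

If $V$ is a polygon, (2) holds for every nonlinear elementary $f$ with different test points. They are the endpoints of $J$, the corners of $g_\pm$, and the finitely many points where $f'$ equals the slope of a side. The extrema of $f-g_\pm$ occur among these points. This is the principle of [1], and it gives the "if" part of Theorem 3(b).

## IV. Proof of Impossibility

From now on $f$ is not first-order. Thus $x$, $y=f(x)$ and $p=f'(x)$ are algebraically independent over $\mathbb C$.

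### A. Proof Preliminaries

We work with complex-valued analytic functions on a subinterval of $I$, which we may shrink finitely often. They lie in an algebraic closure of the field of meromorphic functions. This field has the derivation $D=d/dx$, whose constants are $\mathbb C$. We write $\langle\cdots\rangle$ for the algebraic closure of the field generated over $\mathbb C$ by the listed elements. *Independent*, when unqualified, means linearly independent over $\mathbb Q$.

A *tower* over an algebraically closed field $K_0$ is a sequence $a_1,\dots,a_n$ such that exactly one of $a_i,e^{a_i}$ lies in $K_{i-1}$, where $K_i=\langle K_{i-1},a_i,e^{a_i}\rangle$. Its *field* is $K_n$, and its *exponent space* is $\mathbb C+\sum\mathbb Qa_i$. For a tower over $\langle x\rangle$, each $K_i$ is closed under $D$ and has transcendence degree $i+1$.

We use three published results.

- **Ax's theorem [4].** If $a_1,\dots,a_n$, with $n\ge1$, are independent modulo $\mathbb C$, then $\langle a_1,\dots,a_n,e^{a_1},\dots,e^{a_n}\rangle$ has transcendence degree at least $n+1$ over $\mathbb C$.
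- **Liouville's theorem [5].** Let $F$ be the field of a tower over $\langle x\rangle$. If $y$ lies in the field of a tower over $F$ and $Dy\in F$, then $y=y_0+\sum c_j\log w_j$ with $y_0,w_j\in F$ and $c_j\in\mathbb C$.
- **Continuation [6].** A function in a tower over $\langle x\rangle$ continues analytically along every complex path that avoids a certain countable set.

### B. What an Explicit Boundary Implies

**Lemma 2.** Let $H$ be the field of a tower over $\langle x\rangle$ with exponent space $A\ne\mathbb C$. Let $X,Y\in H$ be real-valued and algebraically independent, and suppose the arc $(X,Y)$ lies on the boundary of an explicit set. Let $S\subseteq A$ be the exponent space of a possibly empty tower over $\langle X,Y\rangle$, with field $G$. Then some $b\in A\setminus S$ has $b\in G$ or $e^b\in G$.

*Proof.* Suppose not. Call $t_1,\dots,t_k$ *admissible* over a field if, for each $i$, one of $t_i,e^{t_i}$ is algebraic over that field extended by the earlier $t_l,e^{t_l}$. Each step raises the transcendence degree by at most one.

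*Step 1: a sequence admissible over $G$ and independent modulo $S$ is a tower.* We show by induction that it is also independent modulo $A$.

Assume this for $t_1,\dots,t_k$, and let $E=\langle G,t_1,e^{t_1},\dots,t_k,e^{t_k}\rangle$. Since $H$ has transcendence degree $\dim(A/\mathbb C)+1$, Ax's theorem gives $\operatorname{trdeg}(HE/H)\ge k$. But $\operatorname{trdeg}(E/G)\le k$. Both degrees therefore equal $k$, so the sequence is a tower and $H\cap E=G$.

If $t_{k+1}=b+\sum q_it_i$ with $b\in A$ and $q_i\in\mathbb Q$, then $b\notin S$. Moreover $b$ or $e^b$ lies in $H\cap E=G$, which we have excluded.

*Step 2: a sequence admissible over $\langle X,Y\rangle$ and independent modulo $\mathbb C$ is a tower.* Append the sequence to the tower for $S$, omitting members that depend linearly on their predecessors modulo $\mathbb C$. By Step 1, every step raises the transcendence degree.

Now adjoin the two sequences in the opposite order, with the same rule for omissions. The final field and the number of steps are unchanged. So again every step raises the degree.

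*Step 3: every term in $(\xi,\eta)$ is analytic near some subarc.* We treat its subterms in order. We maintain a connected neighborhood $W$ of a subarc and analytic functions $t_1,\dots,t_k$ on $W$ with three properties:

- they are admissible over $\mathbb C(\xi,\eta)$;
- their restrictions to the arc form a tower over $\langle X,Y\rangle$;
- the subterms already treated are analytic on $W$ and algebraic over $E=\mathbb C(\xi,\eta,t_1,e^{t_1},\dots,t_k,e^{t_k})$.

The field $E$ has a transcendence basis of $k+2$ analytic functions that stay algebraically independent on the arc. Considering the constant term of a minimal polynomial, we obtain:

(∗) An analytic function on $W$ that is algebraic over $E$ and vanishes on the arc is zero.

First consider a semialgebraic function applied to treated subterms. Its domain splits into finitely many semialgebraic analytic manifolds. On each, it is analytic and is a root of a polynomial with nonvanishing leading coefficient [3]. These manifolds are defined by the signs of finitely many polynomials. By (∗), after shrinking $W$, each of these polynomials in the subterms has constant sign on $W$. So the new subterm is analytic and algebraic over $E$.

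Next consider $\exp,\sin,\cos,\log$ or $\arctan$ of a treated subterm. After shrinking $W$, the result is a rational function of $t$ or of $e^t$, where $t$ is analytic and one of $t,e^t$ is algebraic over $E$. If $t$ is independent of the $t_i$ modulo $\mathbb C$ on the arc, we append it, using Step 2.

Otherwise some $z=t-\sum q_it_i-c$, with $q_i\in\mathbb Q$ and $c\in\mathbb C$, vanishes on the arc. One of $z$ and $e^z-1$ is algebraic over $E$, so $z=0$ on $W$ by (∗). Then both $t$ and $e^t$ are algebraic over $E$. This completes Step 3.

The indicator of the explicit set is therefore analytic, hence constant, near a boundary point. This is a contradiction. ∎

The same induction in one variable shows that, on some subinterval of any given one, $y$ lies in the field of a tower over $\langle x\rangle$. If the term for $f$ has no $\log$ or $\arctan$, every step of that tower adjoins an exponential.

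### C. Curved Vehicles

Parametrize a curved arc of the upper boundary of $V$ by its slope, as $(\alpha(p),\beta(p))$. The functions $\alpha,\beta$ are algebraic, with $\alpha'\neq0$ and $\beta'=p\alpha'$. For real $r$, define the *offset* and its field by

$$X_r=x+r\alpha(p),\qquad Y_r=y+r\beta(p),\qquad G_r=\langle X_r,Y_r\rangle .$$

Then $X_r,Y_r,p$ are algebraically independent, and $DY_r=p\,DX_r$. Call $r\ne0$ *exposed* if a subarc of this offset lies on the boundary of an explicit set.

The field $\langle x,y,p\rangle$ has partial derivatives $\partial_x,\partial_y,\partial_p$. Put $T=\partial_x+p\,\partial_y$. Then

$$\partial_p=r\alpha'T\quad\text{on }G_r. \tag{3}$$

**Lemma 3.** If $r\ne s$, then $G_r\cap G_s=\mathbb C$.

*Proof.* By (3), an element of both fields is killed by $\partial_p$ and $T$. It is then killed by $[\partial_p,T]=\partial_y$, and hence by $\partial_x$. ∎

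*Proof of Theorem 3.* (a) After a reflection, the curved arc is on the upper boundary. Choose a subinterval $I'$ on which $f'$ takes values among the slopes of this arc, and on which $y$ lies in the field of a tower. Let $A$ be its exponent space.

The top of the region swept by $rV$ at abscissa $\xi$ is

$$\max_x\ \big[f(x)+r\,h_+((\xi-x)/r)\big].$$

For small $r$ and an interval of values of $\xi$, every maximizer $x$ is interior to $I'$. The line of slope $f'(x)$ then supports $V$ at the point of contact. So the top point is $(X_r(x),Y_r(x))$.

The parameters $x$ that give boundary points form a closed set, and its image under $X_r$ contains an interval. Since $X_r$ is analytic and nonconstant, the set itself contains an interval. Hence $r$ is exposed whenever $rV$ has an explicit formulation.

For each such $r$, Lemma 2 gives $b\in A\setminus\mathbb C$ with $b$ or $e^b$ in $G_r$. By Lemma 3, each class of $A/\mathbb C$ serves at most two values of $r$. There are countably many classes.

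(b) A vehicle that is not a polygon has a curved analytic boundary arc. Let $\mu$ be a finite slope attained on it at a point of nonzero curvature. Take $f=\mu x+e^{-x}\sin x$ on $[0,1]$. This is not first-order (Section V), and $f'(\pi/4)=\mu$. By (a), some $rV$ has no explicit formulation along $f$. So $V$ has none along $f(rx)/r$. ∎

### D. Discs

For the unit disc,

$$\alpha=-p\beta,\qquad \beta=(1+p^2)^{-1/2},\qquad \alpha^2+\beta^2=1,\qquad \alpha'=-\beta^3 .$$

The offsets are now the parallel curves of the trajectory.

**Proposition 4.** For the disc, at most three values of $r$ are exposed. If $f$ is given by a term without $\log$ and $\arctan$, at most one is.

*Proof of Theorem 2 from Proposition 4.* Let a disc of radius $r<|I|/2$ have an explicit formulation. Take $\xi\in I$ farther than $r$ from both ends. A maximizer of $f(x)+\sqrt{r^2-(\xi-x)^2}$ is interior to $[\xi-r,\xi+r]$, since the circle has vertical tangents at the ends. As above, $r$ is exposed. The lower boundary shows that $-r$ is exposed too. Thus one radius gives two exposed values, and two radii give four. ∎

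Different offsets may be exposed over different subintervals. This causes no difficulty. We can continue a tower from one subinterval to another through a complex neighborhood of $I$ on which $f,\alpha,\beta$ are single-valued. Continuation preserves algebraic relations, so Lemma 2 applies to all exposed offsets in one fixed tower.

The rest of this section prepares the proof of Proposition 4.

Let $b$ be such that one of $b,e^b$, call it $g$, lies in $G_r$. Define $b_X,b_Y\in G_r$ as the partial derivatives of $g$ with respect to $X_r,Y_r$, divided by $g$ if $g=e^b$. Then

$$Db=(b_X+p\,b_Y)\,DX_r. \tag{4}$$

**Lemma 5.** Let $r\ne s$ be nonzero, and let $g\in G_r$ and $\tilde g\in G_s$ be nonconstant. Then $g/\tilde g\notin\langle x\rangle$. If $g-\tilde g\in\langle x\rangle$, then $g=cX_r+c'$ with $c,c'\in\mathbb C$.

*Proof.* Let $b,\tilde b$ be $g,\tilde g$ in the case of a difference, and their logarithms in the case of a quotient. In either case $\partial_y$ and $\partial_p$ kill $b-\tilde b$.

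By Lemma 3, $b_Y=\tilde b_Y$ is a constant $c_0$. Hence $b_X=\varphi(X_r)$ for an algebraic function $\varphi$, and $\tilde b_X=\varphi(X_r)-h$ with $h\in\langle x\rangle$. By (3), $rTb=sT\tilde b$, that is,

$$(r-s)\big(\varphi(x+r\alpha)+c_0p\big)=-sh.$$

Applying $\partial_x\partial_p$ gives $\varphi''=0$. Applying $\partial_p$ gives $r\alpha'\varphi'+c_0=0$. Since $\alpha'$ is not constant, $\varphi'=c_0=0$. So $b=cX_r+c'$ with $c\ne0$. The quotient case is impossible, because $e^{cX_r}$ is not algebraic in $X_r$. ∎

**A normal form.** Take a tower over $\langle x\rangle$ whose field contains $y$, and cut it at the first level $F$ that contains $p$. Let $K$ be the previous level, and let $A_F$ be the exponent space of $F$. Then $F=\langle K,\theta\rangle$, and one of two cases holds.

- *Logarithmic case:* $\theta$ is the last exponent, $A_F\subset\mathbb Q\theta+K$, and $e^b\in K$ for $b\in A_F$.
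- *Exponential case:* $\theta$ is the exponential of the last exponent, $A_F\subset K$, and $e^b\in K\theta^{\mathbb Q}$ for $b\in A_F$.

In both cases $Db\in K$ for $b\in A_F$. Since $p\notin K$, we have $K\cap\langle x,p\rangle=\langle x\rangle$ and $K\cap\langle X_r\rangle=\mathbb C$ for $r\neq0$.

By Liouville's theorem,

$$y=y_0+\sum_{j=1}^m c_j\ell_j,\qquad y_0\in F,\quad w_j=e^{\ell_j}\in F,\quad c_j\in\mathbb C. \tag{5}$$

Choose $m\geq0$ minimal. Then the $c_j$ are independent, and the $\ell_j$ are independent modulo $F$. By Ax's theorem, the $\ell_j$ are algebraically independent over $F$. They extend the tower to one that contains $y$, with exponent space $A=A_F\oplus\sum\mathbb Q\ell_j$. Note that $e^b\in F$ for all $b\in A$.

**Lemma 6.** $D\alpha\notin K$.

*Proof.* Suppose $D\alpha=t\in K$. Then $F=\langle K,\alpha\rangle$, and the derivation $\partial=\partial/\partial\alpha$ over $K$ commutes with $D$. By (5), the element $\lambda=\partial y_0+\sum c_j\,\partial w_j/w_j$ satisfies $D\lambda=\partial p=-\beta^{-3}$.

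Take the normalized trace of $\lambda$ to $K(\alpha,\beta)$, and then its odd part under $\beta\mapsto-\beta$. This gives a solution $R/\beta$ with $R\in K(\alpha)$. Thus

$$(1-\alpha^2)\,DR+t\alpha R=-1. \tag{6}$$

Suppose $R$ has a pole of order $n$ at $\alpha=\kappa\in K$. We have $D(\alpha-\kappa)\neq0$, because $\alpha\notin K$. For $\kappa\ne\pm1$, the left side of (6) has a pole of order $n+1$. For $\kappa=\pm1$, it has a pole of order $n$, with leading coefficient $(2n+1)\kappa t$ times that of $R$. Both are impossible.

So $R$ is a polynomial $R_0+\dots+R_j\alpha^j$ with $R_j\ne0$. Set $R_{-1}=0$. The coefficients of $\alpha^{j+2}$ and $\alpha^{j+1}$ in (6) give

$$DR_j=0,\qquad D\big(R_{j-1}+(j-1)R_j\alpha\big)=0.$$

As $\alpha\notin K$, we get $j=1$ and $DR_0=0$. Now (6) reads $tR_1+tR_0\alpha=-1$. So $t$ is constant and $\alpha\in\mathbb Cx+\mathbb C\subset K$, a contradiction. ∎

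**Places.** A *place* is a $K$-embedding of $F$ into the Puiseux series over $K$ in $\zeta$, where $\zeta=1/\theta$ or $\zeta=\theta-\kappa$ with $\kappa\in K$. We write $\operatorname{ord}$ for the order in $\zeta$. For a series without a pole, $\lim$ denotes its constant term. Every element of $F\setminus K$ has a pole at some place, and $D$ acts on the series termwise.

A place is *special* if $\theta\to\infty$, or if $\theta\to0$ in the exponential case. Otherwise it is *ordinary*. We record four facts.

**(P1)** At an ordinary place, $\tau=\lim D\zeta$ is nonzero, since otherwise $\theta-\kappa$ or $\theta/\kappa$ would be constant. For $z\ne0$, the series $Dz/z-\tau(\operatorname{ord}z)/\zeta$ has order greater than $-1$.

**(P2)** At a special place, $\operatorname{ord}Dz\ge\operatorname{ord}z$. In the exponential case, equality holds when $\operatorname{ord}z\ne0$, because no $\kappa\theta^q$ with $\kappa,q\neq0$ is constant.

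**(P3)** Take any representation of the form (5). By (P1), a pole of $y_0$ at an ordinary place forces $\operatorname{ord}p<-1$. In the exponential case, (P2) shows that a pole of $y_0$ at a special place is also a pole of $p$.

**(P4)** At a pole of $p$, we have $\alpha\to\sigma=\pm1$ and

$$\operatorname{ord}(\alpha-\sigma)=2\operatorname{ord}\beta=-2\operatorname{ord}p .$$

Thus $X_r\to x+r\sigma$, which is transcendental over $\mathbb C$. Every element of $\langle X_r\rangle$ therefore has a Taylor expansion in $\alpha-\sigma$ with coefficients in $\langle x\rangle$. Taking limits is an isomorphism $\langle X_r\rangle\to\langle x\rangle$ that carries $d/dX_r$ to $D$.

*Proof of Proposition 4.* Appendix A shows that at most one value is exposed if $m=0$. Appendix B shows that at most three are exposed if $m\ge1$.

Suppose every step of the original tower adjoins an exponential. Apply (P3) at the first level that contains $y$, with $y_0=y$. A pole of $y$ is a pole of $p$, so $p$ first appears at the same level. Hence $m=0$. ∎

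## V. Applications

**Trajectories with a formula.** All algebraic functions are first-order. So are $e^x$, $\sin x$, $\tanh x$, $e^{-x^2}$ and $x\sin x$. Formula (2) gives exact tests for discs and ellipses along these trajectories.

**Trajectories without one.** Consider

$$e^{-x}\sin x,\qquad \sin x+\sin\sqrt2x,\qquad e^x+e^{\sqrt2x}.$$

Each is a Laurent polynomial in $u=e^{\lambda x}$ and $v=e^{\mu x}$ with $\lambda/\mu\notin\mathbb Q$. By Ax's theorem, $x,u,v$ are algebraically independent. In each case the Jacobian of $(f,f')$ with respect to $(u,v)$ is nonzero, so $f$ is not first-order. By Theorem 2, no disc or ellipse narrower than $I$ has an explicit formulation along them. The first is the response of a damped linear oscillator.

**The shape matters.** Theorem 2 does not extend to all curved vehicles. Take

$$V=\{-\tfrac12\le v\le-\tfrac12u^2\},\qquad f=\tfrac12x^2-\log(1+e^x),\qquad I=[-2,2].$$

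By Ax's theorem, $x$, $e^x$ and $\log(1+e^x)$ are algebraically independent, so $f$ is not first-order.

The top of the swept region maximizes $\xi x-\log(1+e^x)-\xi^2/2$ over $x\in J$. This function is concave, so a maximizer is an endpoint of $J$ or $\log(\xi/(1-\xi))$. The flat bottom is handled by corners. Hence $V$ has an explicit formulation, although its curved side traces part of the boundary.

## VI. Related Work

The closest work is [1], which treats polygons and leaves circles and ellipses to approximation. Offsets of algebraic curves are algebraic, and their equations have been studied in detail [7], [8]. First-order curves are the *panalgebraic* curves of Loria [9]. Lemma 1 is an instance of the Rolle-type argument in Khovanskii's theory of fewnomials [10]. Our main contribution is the converse direction, Theorems 2 and 3. We know of no earlier classification of elementary graphs by whether their parallel curves have elementary equations.

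Quantifier elimination is known to fail for exponential expressions. Van den Dries [11] and Gabrielov [12] give specially constructed counterexamples. In the other direction, Lafferriere, Pappas and Yovine [13] eliminate time from the reachable sets of certain linear systems. Our results locate the boundary between success and failure for one natural planar problem, with a single quantifier and a fixed vehicle.

The methods come from the theory of integration in finite terms. Ritt [14] classified the elementary functions with elementary inverses, and Risch [15] proved that implicitly elementary integrals of elementary functions are elementary. Jaoui and Kirby [16] develop this subject using Ax's theorem. Step 1 of Lemma 2 is a form of the transcendence-degree counting used there. The disc requires the additional analysis of vertical tangents in the appendices.

## VII. Conclusion and Future Work

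Along an elementary trajectory, a disc of symbolic radius has an explicit formulation exactly when the trajectory is first-order. Two distinct radii below $|I|/2$ already force this condition.

We have not decided whether the single exceptional radius allowed by Theorem 2 ever occurs. Nor does that theorem cover discs at least as wide as $I$, where one of the two offsets may be hidden. Both questions would be settled if one exposed parallel curve always forced $f$ to be first-order.

## Appendix A. The Case $m=0$

Here $y\in F$. Suppose $r_1\ne r_2$ are exposed, and write $X_i,Y_i,G_i$ for the corresponding objects. Lemma 2 gives $b_i\in A_F\setminus\mathbb C$ and $g_i\in\{b_i,e^{b_i}\}$ with $g_i\in G_i$. Note that $Db_i$ is a nonzero element of $K$.

We define $k\in K$ as follows. If some $g_i$ lies in $K$, let $k=g_i$. Otherwise, rescale each $b_i$ by a rational number so that:

- in the logarithmic case, $g_i=b_i\in\theta+K$, and we put $k=g_1-g_2$;
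- in the exponential case, $g_i=e^{b_i}\in K\theta$, and we put $k=g_1/g_2$.

It suffices to prove $k\in\langle x\rangle$. For $k=g_i$, this contradicts Lemma 3, since $\langle x\rangle\subset G_0$. For the quotient, it contradicts Lemma 5. For the difference, Lemma 5 gives $b_1=cX_1+c'$ with $c\ne0$. Then $D\alpha\in K$, contradicting Lemma 6.

Fix a pole of $p$. In the exponential case, choose it to be a pole of $y$, which is possible by (P3).

Suppose some element of $G_i$ has a limit outside $\langle x\rangle$. That element and $X_i$ then have algebraically independent limits. So every nonzero element of $G_i$ has order $0$, and taking limits embeds $G_i$ in $K$. In particular $\lim y=\lim Y_i$ exists and lies outside $\langle x\rangle$. This leaves two cases.

### Case 1: $\lim y$ exists and lies outside $\langle x\rangle$

We are in the logarithmic case, and all nonzero elements of $G_1$ and $G_2$ have order $0$.

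If $b_{i,Y}\ne0$, then $b_{i,X}+p\,b_{i,Y}$ has a pole, so (4) gives $DX_i\to0$. This cannot happen for both $i$, because

$$r_2\,DX_1-r_1\,DX_2=r_2-r_1 .$$

Say $b_{2,Y}=0$. Then $g_2\in\langle X_2\rangle$, so $g_2\notin K$ and $g_2=b_2$.

If $b_{1,Y}=0$ as well, then $k=g_1-g_2=\lim k\in\langle x\rangle$ by (P4).

Otherwise $DX_2\to c=1-r_2/r_1$. Put $\psi=\lim b_2\in\langle x\rangle$. Taking limits in (4) gives $Db_2=c\,D\psi$. Then $b_2\in\langle x\rangle$, a contradiction.

### Case 2: all limits of elements of $G_1$ and $G_2$ lie in $\langle x\rangle$

Three situations are immediate.

- If $k=g_i$, then $k=\lim g_i\in\langle x\rangle$.
- If $k=g_1/g_2$, write $\operatorname{ord}g_1=\operatorname{ord}g_2=q\operatorname{ord}y$. Each $g_i/Y_i^q$ has a nonzero limit in $\langle x\rangle$, and $Y_1/Y_2\to1$. So $k\in\langle x\rangle$.
- If $k=g_1-g_2$ and the place is ordinary, neither $g_i$ has a pole. So $k=\lim g_1-\lim g_2\in\langle x\rangle$.

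It remains to treat $k=b_1-b_2$ at a special place. We may take $\theta=b_1$. Write $\deg=-\operatorname{ord}$, and put

$$d=\deg p>0,\qquad \nu=\deg y,\qquad y=\sum_j \gamma_j\theta^j\quad(\gamma_j\in K).$$

By (P2), $\nu\ge d$ and $DX_i\to1$. The coefficient of $\theta^j$ in $p$ is

$$D\gamma_j+(j+1)\gamma_{j+1}D\theta. \tag{7}$$

If this vanished for both $j=\nu$ and $j=\nu-1$, then $\gamma_\nu$ and $\gamma_{\nu-1}+\nu\gamma_\nu\theta$ would be constant. That would put $\theta$ in $K$. Hence $d\ge\nu-1$.

For any derivation $\delta$ of $F$ that kills $\langle x\rangle$, the chain rule and (4) give

$$\delta b_i=b_{i,Y}\,\delta y+\rho_i\,\delta p,\qquad \rho_i=r_i\alpha'\,\frac{Db_i}{DX_i},\qquad \deg\rho_i=-3d. \tag{8}$$

First take $\delta=\partial/\partial\theta$ over $K$. Then $\delta b_i=1$, $\deg\delta y=\nu-1$ and $\deg\delta p=d-1$. So (8) gives $\deg b_{i,Y}=1-\nu$.

Next let $\delta$ be any derivation of $K$ over $\langle x\rangle$. Extend it to $F$ by $\delta\theta=0$, so that it acts on the series coefficientwise. Let $N$ be the largest exponent with $\gamma_N\notin\langle x\rangle$, or $-\infty$ if there is none. Put $M=\max(N,\nu-1)$. Then $\deg\delta y\le N$, and (7) gives $\deg\delta p\le M$.

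Since $\delta b_1=0$, equation (8) yields

$$\deg\delta y\le(\nu-1)-3d+M\le M-2d .$$

If $N$ is finite, choose $\delta$ with $\delta\gamma_N\ne0$. This shows $N<M$. In all cases, then, $N<\nu-1=M$.

Now (8) gives, for every such $\delta$,

$$\deg\delta b_2\le\max(1-\nu+N,\ \nu-1-3d)<0 .$$

But $\delta b_2=-\delta k$ lies in $K$, so it is zero. Every derivation of $K$ over $\langle x\rangle$ thus kills $k$, and $k\in\langle x\rangle$. ∎

## Appendix B. The Case $m\ge1$

For $r\neq0$, put $S_r=\{b\in A:e^b\in\langle X_r\rangle\}$. We show that every exposed $r$ has one of three types, and that each type occurs for at most one $r$.

- **Type I.** Some $b\in A_F\setminus\mathbb C$ has $b$ or $e^b$ in $\langle X_r\rangle$.
- **Type II.** $S_r+A_F=A$.
- **Type III.** $Y_r\in\operatorname{span}_{\mathbb C}A+\langle X_r\rangle$.

### A. Every Exposed Value Has a Type

Suppose $r$ is exposed and has neither Type I nor Type II. Then $S_r\cap A_F=\mathbb C$. Let $s_1,\dots,s_n$ be a basis of $S_r$ modulo $\mathbb C$.

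Regard $Y_r$ and the elements of $A$ as affine forms over $F$ in the indeterminates $\ell_j$. The linear parts of the $s_i$ are independent rational vectors that span a proper subspace. The linear part of $Y_r$ is $(c_1,\dots,c_m)$. It is not in their complex span, because the $c_j$ are independent.

Therefore $Y_r,s_1,\dots,s_n$ are algebraically independent over $F$. The $s_i$ form a tower over $G_r$, and its field $G$ satisfies $G\cap F=\langle X_r\rangle$.

Lemma 2 gives $b\in A\setminus S_r$ with $b$ or $e^b$ in $G$. If $e^b\in G$, then $e^b\in G\cap F$ and $b\in S_r$. So $b\in G$. Comparing linear parts gives

$$b=\gamma Y_r+\sum\gamma_is_i+\varphi,\qquad \gamma,\gamma_i\in\mathbb C,\quad \varphi\in G\cap F=\langle X_r\rangle .$$

If $\gamma=0$, the $\gamma_i$ are rational. Then $\varphi\in A_F\setminus\mathbb C$, which gives Type I. So $\gamma\ne0$, and $r$ has Type III.

In the remaining subsections, suppose $r_1\ne r_2$ have the same type.

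### B. Type I

The elements $g_i\in\{b_i,e^{b_i}\}\cap\langle X_i\rangle$ are nonconstant, so they lie outside $K$. Form their difference or quotient $k$ as in Appendix A. Then $k\in K\cap\langle x,p\rangle=\langle x\rangle$. As there, this contradicts Lemma 5 or Lemma 6.

### C. Type II

Choose $s_i\in S_{r_i}$ with $s_i-\ell_1\in A_F$. Put $u_i=e^{s_i}\in\langle X_i\rangle$ and $u=u_1/u_2$. By Lemma 5, $u\notin\langle x\rangle$, so $u\notin K$. Since $s_1-s_2\in A_F$, we are in the exponential case. Moreover $u=\kappa\theta^q$ with $\kappa\in K$ and $q\ne0$, and $Du/u\in K$.

Because $S_{r_1}+A_F=A$, we can rewrite (5) using only logarithms from $S_{r_1}$. With the new $y_0\in F$, we get

$$p=Dy_0+\varphi\,(1+r_1D\alpha),\qquad \varphi\in\langle X_1\rangle. \tag{9}$$

At any pole of $p$, (P4) shows that $u$ has a finite nonzero limit. The place is therefore ordinary, and $u-\lim u$ has order $1$. It is also a power series in $\alpha-\sigma$ without constant term. So $\operatorname{ord}(\alpha-\sigma)\le1$, and $\operatorname{ord}p\ge-\frac12$. By (P3), $y_0$ has no pole anywhere. Hence $y_0\in K$.

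Now fix a pole of $p$. With primes denoting $d/dX_i$,

$$\frac{Du}{u}=\frac{u_1'}{u_1}(1+r_1D\alpha)-\frac{u_2'}{u_2}(1+r_2D\alpha).$$

The coefficient of $D\alpha$ is nonzero, because $u\notin\langle x\rangle$. Solving for $D\alpha$ shows that it is a Laurent series in $\alpha-\sigma$ over $K$. By (9), so is $p$. This contradicts $\operatorname{ord}p=-\frac12\operatorname{ord}(\alpha-\sigma)$.

### D. Type III

Choose $\varphi_i\in\langle X_i\rangle$ with $Y_i-\varphi_i\in\operatorname{span}_{\mathbb C}A$. Subtracting gives

$$k=(r_1-r_2)\beta-\varphi_1+\varphi_2\ \in\ F\cap\operatorname{span}_{\mathbb C}A=\operatorname{span}_{\mathbb C}A_F .$$

Fix a pole of $p$. By (P4),

$$k-\lim k=(r_1-r_2)\beta+O(\beta^2),$$

so $k\notin K$. We are therefore in the logarithmic case, and $k\in c\theta+K$ with $c\in\mathbb C\setminus\{0\}$. Since $k$ has no pole, the place is ordinary and $k-\lim k=c\zeta$.

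It follows that $p=-\alpha/\beta$ has leading term $c'/\zeta$, where $c'$ is a nonzero complex number. By (P3), $y_0$ has no pole at this place. Applying (P1) to (5) gives

$$c'=\tau\sum_j c_j\operatorname{ord}w_j .$$

Thus $\tau$ is a complex number. In the logarithmic case $D\zeta=\tau$ exactly. So $\zeta-\tau x$ is constant and $\theta\in K$, a contradiction. ∎
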